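\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\OO}{\mathcal O}
\newcommand{\II}{\mathcal I}
\newcommand{\JJ}{\mathcal J}
\newcommand{\EE}{\mathcal E}
\newcommand{\X}{\mathbf X}

\begin{document}

\title{A short proof of the dwell-time bounds for\\
singularly perturbed linear hybrid systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ben Rejeb, Mor\u{a}rescu, Girard and Daafouz bounded the dwell-time needed
for stability of a singularly perturbed linear system with switches and
impulses. Their result assumes finitely many modes, each with Hurwitz slow
and fast matrices, and a small time-scale parameter $\eps$. The bound adds to
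a dwell-time for the reduced order system a correction that is zero, of order
$\eps$, or of order $\eps\ln(1/\eps)$, according to the gains of the jumps.
We give a short proof of all five cases, under the same assumptions. It uses
one scalar function: the norm of the slow variable plus a weighted norm of the
fast variable, where the weight is an explicit function of the time left
before the next event. The proof yields exponential stability and allows
mode-dependent dimensions. In the logarithmic case it also replaces
$\ln(1/\eps)$ by $\ln(1/\eps)-\ln\ln(1/\eps)$, and a planar example shows that
this bound is in general optimal up to $\OO(\eps)$.
\end{abstract}

\section{Introduction}

When a system has two well separated time-scales, singular perturbation
theory \cite{KKO} lets one study its slow and fast parts one at a time. For a
linear time-invariant system, stability of both parts implies stability of the
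whole as soon as the ratio $\eps$ of the time-scales is small.

Switches and impulses complicate this picture. Rapid switching can destabilize
a system whose slow and fast switched parts are both stable \cite{MDI}, so it
is natural to impose a minimal time between events, called a dwell-time.
General stability results for singularly perturbed hybrid systems are given in
\cite{ST}. For linear systems, Ben Rejeb, Mor\u{a}rescu, Girard and Daafouz
\cite{BMGD} obtained dwell-times with an explicit dependence on $\eps$. Their
model comes from the steering of a strip in a rolling mill, and it allows a
variable to be slow in one mode and fast in another.

The main result of \cite{BMGD} consists of the five bounds in
Table~\ref{tab}. They hold for small $\eps$ and finitely many modes with
Hurwitz slow and fast matrices. The proof there has several stages. A quadratic
Lyapunov function first bounds the whole state. This bound is used to estimate
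the fast variable, and that estimate is used in turn for the slow variable.
The estimates are then collected in a nonnegative $2\times2$ matrix, whose
Schur stability is tested case by case. We know of no shorter proof in the
literature.

Under the same assumptions, this paper provides:
\begin{itemize}
\item a scalar function whose derivative is bounded in one line, and which
replaces all of these stages;
\item a proof of the five bounds from two choices of its parameters, with
exponential stability as the conclusion;
\item an improvement of the logarithmic bound from a third choice, with an
example showing that the improved bound is optimal up to $\OO(\eps)$.
\end{itemize}
The function is $V=W_s+wW_f$, where $W_s$ and $W_f$ are norms of the slow and
fast variables. The weight $w$ solves a scalar linear equation backward from
the next event. This equation is chosen to cancel the action of the fast
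variable on the slow one. We therefore need no a priori bound on the state,
no convolution estimate and no spectral argument.

Several ingredients are borrowed. The model, the coordinates and the norms
$W_s,W_f$ come from \cite{BMGD}, as do the elementary flow and jump
inequalities for these norms, which we derive again. Our two choices of the
parameter $a$, of order $\eps$ and of order one, mirror the test vectors used
there. Weighted sums of slow and fast Lyapunov functions are classical
\cite{SK}. A weight that solves a scalar differential equation between events
was used for networked systems in \cite{CTN}, and timers were combined with
singular perturbations in \cite{APD}. The closest method is that of Briat
\cite{Briat}, who studies positive impulsive systems through linear Lyapunov
functions with clock-dependent coefficients, computed numerically. Our pair
$(1,w)$ is an explicit choice in that spirit, adapted to two time-scales. No
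result of these papers is used in our proofs.

Later work addresses different questions. In \cite{YWMD}, an impulse-dependent
vector Lyapunov function and a comparison principle are applied to systems
with unstable flow. Haidar, Chitour, Daafouz, Mason and Sigalotti \cite{HCDMS}
compare the Lyapunov exponent of the full system with those of single-scale
systems, using block triangularization and converse theorems. For a fixed
positive dwell-time their criterion is less conservative than ours. Their main
theorems keep the dwell-time fixed as $\eps\to0$, and so do not give the
$\eps$-dependent corrections studied here.

Section~\ref{sec:pb} sets up the problem and Section~\ref{sec:pre} introduces
$V$. Section~\ref{sec:stab} contains the stability criterion and the five
bounds. The improved bound and the example, on which the rest does not depend,
are in Sections~\ref{sec:ext} and~\ref{sec:ex}. Proposition~\ref{prop:flow}
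and the theorems are proved in the Appendix.

\section*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces,
$I$ for an identity matrix, and $f(t^-)$ for a left limit. Symmetric matrices
are compared in the semidefinite order, and $Q^{1/2}$ is the positive definite
square root of $Q>0$. A matrix is Hurwitz if its spectrum lies in the open left
half-plane. The symbol $\OO(\cdot)$ refers to $\eps\to0$, with constants that
do not depend on the sequence of events.

\section{Problem formulation}\label{sec:pb}

Let $\II$ and $\JJ$ be finite sets, and let $0=t_0<t_1<\cdots$ be event times
with $t_k\to\infty$. Put $\tau_k=t_{k+1}-t_k$. The system is
\begin{equation}\label{sys}
\begin{aligned}
\mathbf D^{\sigma_k}\dot\X(t)&=\mathbf A^{\sigma_k}\X(t),
 && t\in[t_k,t_{k+1}),\ k\ge0,\\
\X(t_k)&=\mathbf J^{\nu_k}\X(t_k^-), && k\ge1,
\end{aligned}
\end{equation}
with $\sigma_k\in\II$ and $\nu_k\in\JJ$. Each $\mathbf D^i$ is diagonal, with
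entry $1$ for a slow component and $\eps$ for a fast one. The matrices
$\mathbf A^i$ and $\mathbf J^j$ do not depend on $\eps$. The transitions
$(\sigma_{k-1},\nu_k,\sigma_k)$ belong to a given set
$\EE\subset\II\times\JJ\times\II$ of triples for which the matrix sizes match.
One may take all such triples.

We call \eqref{sys} \emph{exponentially stable with dwell-time}
$\tau^*\ge0$ if there are $K,\delta>0$ such that
$\|\X(t)\|\le Ke^{-\delta t}\|\X(0)\|$ for all $t\ge0$, all initial states,
and all sequences of events with $\tau_k\ge\tau^*$ for every $k$. The constants
$K,\delta$ may depend on $\eps$ and $\tau^*$. This property implies the global
asymptotic stability considered in \cite{BMGD}.

\begin{remark}
The numbers of slow and fast components may depend on the mode, and may be
zero, an empty block having norm $0$. Our proof only compares norms, so the
state augmentation of \cite[Section V]{BMGD} is not needed.
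\end{remark}

\subsection{Variable reordering}

Let $S_i$ be a permutation matrix that lists the slow components of mode $i$
first. In that mode, write $S_i\X=\binom{x}{z}$, with $x$ slow and $z$ fast,
and set
\[
S_i\mathbf A^iS_i^\top=
\begin{pmatrix}A_{11}^i&A_{12}^i\\A_{21}^i&A_{22}^i\end{pmatrix}.
\]

\begin{assumption}\label{ass}
For every $i\in\II$, the matrices $A_{22}^i$ and
$A_0^i=A_{11}^i-A_{12}^i(A_{22}^i)^{-1}A_{21}^i$ are Hurwitz.
\end{assumption}

\subsection{Change of variable}

Put $L^i=(A_{22}^i)^{-1}A_{21}^i$ and $y=z+L^ix$. Thus
$\binom{x}{y}=T_i\X$, where
$T_i=\left(\begin{smallmatrix}I&0\\L^i&I\end{smallmatrix}\right)S_i$ is
invertible. In mode $i$ the flow becomes
\begin{equation}\label{flow}
\dot x=A_0^ix+B_1^iy,\qquad
\dot y=\eps^{-1}A_{22}^iy+B_2^ix+B_3^iy,
\end{equation}
with $B_1^i=A_{12}^i$, $B_2^i=L^iA_0^i$ and $B_3^i=L^iA_{12}^i$. A transition
$r=(i,j,i')\in\EE$ multiplies $\binom{x}{y}$ by
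\begin{equation}\label{jump}
T_{i'}\mathbf J^jT_i^{-1}=
\begin{pmatrix}R_{11}^r&R_{12}^r\\R_{21}^r&R_{22}^r\end{pmatrix}.
\end{equation}
The \emph{reduced order system} keeps only $x$, with flow $\dot x=A_0^ix$ and
jumps $x\mapsto R_{11}^rx$.

\section{Preliminaries}\label{sec:pre}

By Assumption~\ref{ass}, there are symmetric positive definite matrices
$Q_s^i,Q_f^i$ and numbers $\lambda_s,\lambda_f>0$ such that, for all
$i\in\II$,
\begin{equation}\label{lyap}
(A_0^i)^\top Q_s^i+Q_s^iA_0^i\le-2\lambda_sQ_s^i,\qquad
(A_{22}^i)^\top Q_f^i+Q_f^iA_{22}^i\le-2\lambda_fQ_f^i.
\end{equation}
We fix any such choice and write $N_1^i=(Q_s^i)^{1/2}$ and
$N_2^i=(Q_f^i)^{1/2}$. Let $b>0$ be an upper bound for
\[
\|N_1^iB_1^i(N_2^i)^{-1}\|,\quad
\|N_2^iB_2^i(N_1^i)^{-1}\|,\quad
\|N_2^iB_3^i(N_2^i)^{-1}\|\qquad(i\in\II),
\]
and define the rates
\[
\kappa=\frac{\lambda_f}{\eps}-\lambda_s-b,\qquad
\mu=\lambda_s-\frac{b^2}{\kappa}.
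\]
From now on $\eps<\eps_0:=\lambda_f/(\lambda_s+b+b^2/\lambda_s)$, so that
$\kappa$ and $\mu$ are positive. Note that
\begin{equation}\label{rates}
1/\kappa=\eps/\lambda_f+\OO(\eps^2),\qquad \mu=\lambda_s+\OO(\eps).
\end{equation}

Given $c\ge0$ and a solution of \eqref{sys}, set, for $t\in[t_k,t_{k+1})$,
\[
W_s(t)=\|N_1^{\sigma_k}x(t)\|,\qquad W_f(t)=\|N_2^{\sigma_k}y(t)\|,
\]
\begin{equation}\label{V}
V=W_s+wW_f,\qquad w(t)=\frac b\kappa+c\,e^{-\kappa(t_{k+1}-t)}.
\end{equation}
The weight $w$ exceeds $c$ just before an event, where the jump may transfer
the fast variable to the slow one. It falls quickly to $b/\kappa=\OO(\eps)$ as
one moves back in time. The following is the only estimate of the flow that we
need.

\begin{proposition}\label{prop:flow}
Under Assumption~\ref{ass}, for $\eps\in(0,\eps_0)$, $c\ge0$ and
$t\in[t_k,t_{k+1})$,
\[
V(t)\le e^{bc/\kappa-\mu(t-t_k)}\,V(t_k).
\]
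\end{proposition}

\section{Stability analysis}\label{sec:stab}

As in \cite{BMGD}, the jumps are measured by four gains, none of which depends
on $\eps$:
\[
\gamma_{lm}=\max_{r=(i,j,i')\in\EE}\|N_l^{i'}R_{lm}^r(N_m^i)^{-1}\|,
\qquad l,m\in\{1,2\}.
\]

\begin{lemma}\label{lem}
Under Assumption~\ref{ass}, let $\eps\in(0,\eps_0)$. Suppose that $a,p>0$ and
$c,\tau^*\ge0$ satisfy
\begin{gather}
\gamma_{11}+a\gamma_{21}\le p,\qquad \gamma_{12}+a\gamma_{22}\le pc,
\tag{J}\label{J}\\
b/\kappa+c\,e^{-\kappa\tau^*}\le a,\tag{F}\label{F}\\
\ln p+bc/\kappa<\mu\tau^*.\tag{S}\label{S}
\end{gather}
Then \eqref{sys} is exponentially stable with dwell-time $\tau^*$.
\end{lemma}

\begin{IEEEproof}
Let $k\ge1$. We have $w(t_k^-)\ge c$, and \eqref{F} gives $w(t_k)\le a$
because $\tau_k\ge\tau^*$. The triangle inequality applied to \eqref{jump},
followed by \eqref{J}, gives
\begin{align*}
V(t_k)&\le W_s(t_k)+aW_f(t_k)\\
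&\le(\gamma_{11}+a\gamma_{21})W_s(t_k^-)
 +(\gamma_{12}+a\gamma_{22})W_f(t_k^-)\le pV(t_k^-).
\end{align*}
By \eqref{S}, there is $\delta\in(0,\mu]$ with
$\ln p+bc/\kappa\le(\mu-\delta)\tau^*$. Proposition~\ref{prop:flow} then yields
$V(t_{k+1})\le e^{-\delta\tau_k}V(t_k)$ for all $k\ge0$, and hence
$V(t)\le e^{bc/\kappa-\delta t}V(0)$ for all $t\ge0$. Since
$b/\kappa\le w\le b/\kappa+c$ and $\II$ is finite, $V$ lies between two fixed
positive multiples of $\|\X\|$.
\end{IEEEproof}

Condition \eqref{J} concerns the jumps, \eqref{F} the fast time-scale and
\eqref{S} the slow one. The five bounds of \cite{BMGD} follow by choosing $a$,
$p$ and $c$. We group them by the value of $\gamma_{11}$.

\subsection{Case 1: $\gamma_{11}>1$}

\begin{theorem}\label{th1}
Under Assumption~\ref{ass}, suppose that $\gamma_{11}>1$. There are
$\eps^*,C>0$ such that, for all $\eps\in(0,\eps^*)$, system \eqref{sys} is
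exponentially stable with any dwell-time
\[
\tau^*>\frac{\ln\gamma_{11}}{\lambda_s}+C\eps.
\]
\end{theorem}

\subsection{Case 2: $\gamma_{11}=1$}

\begin{theorem}\label{th2}
Under Assumption~\ref{ass}, suppose that $\gamma_{11}=1$. There are
$\eps^*,C>0$ such that, for all $\eps\in(0,\eps^*)$, system \eqref{sys} is
exponentially stable with
\begin{enumerate}
\item[(i)] any dwell-time
$\tau^*>\frac{\eps}{\lambda_f}\ln\frac1\eps+C\eps$, if $\gamma_{12}\ne0$;
\item[(ii)] any dwell-time $\tau^*>C\eps$, if $\gamma_{12}=0$.
\end{enumerate}
\end{theorem}

\subsection{Case 3: $\gamma_{11}<1$}

\begin{theorem}\label{th3}
Under Assumption~\ref{ass}, suppose that $\gamma_{11}<1$. There are
$\eps^*,C>0$ such that, for all $\eps\in(0,\eps^*)$, system \eqref{sys} is
exponentially stable with
\begin{enumerate}
\item[(i)] any dwell-time $\tau^*>C\eps$;
\item[(ii)] dwell-time $\tau^*=0$, if in addition $\gamma_{22}<1$ and
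$\gamma_{12}\gamma_{21}<(1-\gamma_{11})(1-\gamma_{22})$.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\caption{The five bounds, under Assumption~\ref{ass} and for small $\eps$.
The last column uses the numbering of the June 2017 arXiv version of
\cite{BMGD}.}\label{tab}
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Gains & Sufficient dwell-time & Here & In \cite{BMGD}\\
\hline
$\gamma_{11}>1$ & $(\ln\gamma_{11})/\lambda_s+\OO(\eps)$
 & Thm.~\ref{th1} & Thm.~8\\
$\gamma_{11}=1$, $\gamma_{12}\ne0$ & $(\eps/\lambda_f)\ln(1/\eps)+\OO(\eps)$
 & Thm.~\ref{th2}(i) & Thm.~9\\
$\gamma_{11}=1$, $\gamma_{12}=0$ & $\OO(\eps)$
 & Thm.~\ref{th2}(ii) & Thm.~10\\
$\gamma_{11}<1$ & $\OO(\eps)$ & Thm.~\ref{th3}(i) & Thm.~11\\
$\gamma_{11},\gamma_{22}<1$,
$\gamma_{12}\gamma_{21}<(1-\gamma_{11})(1-\gamma_{22})$ & $0$
 & Thm.~\ref{th3}(ii) & Thm.~12\\
\hline
\end{tabular}
\end{table}

\subsection{The reduced order system}

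Along the reduced order system, \eqref{lyap} and the definition of
$\gamma_{11}$ give $W_s(t)\le\gamma_{11}^ke^{-\lambda_st}W_s(0)$ on
$[t_k,t_{k+1})$. That system is therefore exponentially stable with dwell-time
$0$ if $\gamma_{11}\le1$. If $\gamma_{11}>1$, it is exponentially stable with
any dwell-time $\tau^*>(\ln\gamma_{11})/\lambda_s$, because $k\le t/\tau^*$.
As observed in \cite{BMGD}, these thresholds are the limits as $\eps\to0$ of
those in Table~\ref{tab}.

\section{Extension to a finer logarithmic bound}\label{sec:ext}

Increasing $a$ relaxes \eqref{F}, but forces a larger $p$ in \eqref{S}. In the
proof of Theorem~\ref{th2}(i), condition \eqref{S} holds with room to spare.
Using this room gives a smaller dwell-time.

\begin{theorem}\label{th4}
Under Assumption~\ref{ass}, suppose that $\gamma_{11}=1$ and
$\gamma_{12}\ne0$. There are $\eps^*,C>0$ such that, for all
$\eps\in(0,\eps^*)$, system \eqref{sys} is exponentially stable with any
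dwell-time
\[
\tau^*>\frac{\eps}{\lambda_f}\Big(\ln\frac1\eps-\ln\ln\frac1\eps\Big)+C\eps.
\]
\end{theorem}

\section{Illustration with one slow and one fast variable}\label{sec:ex}

Consider the system with a single mode and a single jump matrix
\[
\dot x=-x,\qquad \eps\dot z=-z,\qquad
\mathbf J=\begin{pmatrix}1&1\\1&0\end{pmatrix}.
\]
Here $y=z$. With $Q_s=Q_f=1$ we have $\lambda_s=\lambda_f=1$ and
$\gamma_{11}=\gamma_{12}=\gamma_{21}=1$. Put $\ell=\ln(1/\eps)$. By
Theorem~\ref{th4}, any dwell-time larger than $\eps(\ell-\ln\ell)+C\eps$
ensures stability for small $\eps$.

Now let the events be periodic, with period $\tau=\eps(\ell-\ln\ell)$. Over one
period the state is multiplied by $\mathbf J\,\mathrm{diag}(u,v)$, where
$u=e^{-\tau}$ and $v=e^{-\tau/\eps}=\eps\ell$. This matrix has characteristic
polynomial $\chi(\zeta)=\zeta^2-u\zeta-uv$, and for small $\eps$
\[
e^\tau\chi(1)=e^\tau-1-v=-\eps\ln\ell+\OO(\eps^2\ell^2)<0.
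\]
Hence $\chi$ has a real root larger than $1$, and the system is unstable. The
bound of Theorem~\ref{th4} thus cannot be lowered in general by more than
$\OO(\eps)$.

\section{Conclusion}

For finitely many modes with Hurwitz slow and fast matrices and small $\eps$,
the dwell-time bounds of \cite{BMGD} follow from one differential inequality
and one jump inequality for the function \eqref{V}. The five cases differ only
in how the scalar conditions \eqref{J}, \eqref{F} and \eqref{S} are met. The
same conditions give the second term of the logarithmic bound. As in
\cite{BMGD}, the bounds are sufficient conditions that depend on the chosen
matrices $Q_s^i,Q_f^i$, and they may be conservative for a particular system.

\appendix

\noindent\emph{Proof of Proposition~\ref{prop:flow}:}
We work on $(t_k,t_{k+1})$ and omit the mode index. The functions $W_s$ and
$W_f$ are Lipschitz there. Where they are nonzero,
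$\dot W_s=x^\top Q_s\dot x/W_s$ and $\dot W_f=y^\top Q_f\dot y/W_f$. Since
$\lambda_f/\eps-b=\kappa+\lambda_s$, it follows from \eqref{flow},
\eqref{lyap} and the Cauchy--Schwarz inequality that
\[
\dot W_s\le-\lambda_sW_s+bW_f,\qquad
\dot W_f\le bW_s-(\kappa+\lambda_s)W_f.
\]
At a zero of $W_s$ or $W_f$, the derivative of that function vanishes if it
exists, so both inequalities hold almost everywhere. The weight satisfies
$\dot w=\kappa w-b$. Therefore, almost everywhere,
\[
\dot V\le-\lambda_sV+bwW_s+(b+\dot w-\kappa w)W_f\le(bw-\lambda_s)V.
\]
Integrating, and using
$\int_{t_k}^t(bw-\lambda_s)\le bc/\kappa-\mu(t-t_k)$, gives the claim.
\hfill$\blacksquare$

\medskip
\noindent\emph{Proof of Theorems~\ref{th1} and~\ref{th2}:}
We apply Lemma~\ref{lem} with
\[
a=2b/\kappa,\qquad p=\gamma_{11}+a\gamma_{21},\qquad
c=\gamma_{12}+a\gamma_{22}.
\]
Condition \eqref{J} holds because $p\ge\gamma_{11}\ge1$. Condition \eqref{F}
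reads $e^{\kappa\tau^*}\ge2\gamma_{22}+\gamma_{12}\kappa/b$. So \eqref{S} and
\eqref{F} hold once $\tau^*$ exceeds both
\[
\tau_s=\frac{\ln p+bc/\kappa}{\mu}
\qquad\text{and}\qquad
\tau_f=\frac1\kappa\ln\Big(1+2\gamma_{22}+\frac{\gamma_{12}\kappa}{b}\Big).
\]
By \eqref{rates},
\[
\tau_s=\frac{\ln\gamma_{11}}{\lambda_s}+\OO(\eps),\qquad
\tau_f=\begin{cases}
\frac{\eps}{\lambda_f}\ln\frac1\eps+\OO(\eps)&\text{if }\gamma_{12}\ne0,\\
\OO(\eps)&\text{if }\gamma_{12}=0.
\end{cases}
\]
If $\gamma_{11}>1$, then $\tau_f<\tau_s$ for small $\eps$, which proves
Theorem~\ref{th1}. If $\gamma_{11}=1$, then
$\max(\tau_s,\tau_f)=\tau_f+\OO(\eps)$, which proves both parts of
Theorem~\ref{th2}. \hfill$\blacksquare$

\medskip
\noindent\emph{Proof of Theorem~\ref{th3}:}
Fix $a>0$ and $p$, independent of $\eps$, with
$\gamma_{11}+a\gamma_{21}<p<1$, and put $c=(\gamma_{12}+a\gamma_{22})/p$. Then
\eqref{J} holds. For small $\eps$ we have $\ln p+bc/\kappa<0$, so \eqref{S}
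holds for every $\tau^*\ge0$. We also have $b/\kappa\le a/2$ for small $\eps$,
so \eqref{F} holds for $\tau^*\ge\kappa^{-1}\ln(1+2c/a)=\OO(\eps)$.
Lemma~\ref{lem} gives (i).

For (ii), take $a$ slightly larger than $\gamma_{12}/(1-\gamma_{22})$. By
hypothesis we then have both $\gamma_{11}+a\gamma_{21}<1$ and
$\gamma_{12}+a\gamma_{22}<a$. Choosing $p$ close enough to $1$ makes $c<a$, so
that \eqref{F} holds with $\tau^*=0$ for small $\eps$. \hfill$\blacksquare$

\medskip
\noindent\emph{Proof of Theorem~\ref{th4}:}
Put $\ell=\ln(1/\eps)$ and fix $\theta>0$ with $\theta\gamma_{21}<\lambda_s$.
We apply Lemma~\ref{lem} with $a=(b+\theta\ell)/\kappa$, $p=1+a\gamma_{21}$
and $c=\gamma_{12}+a\gamma_{22}$, which satisfy \eqref{J}. As $\eps\to0$ we
have $c\to\gamma_{12}>0$, and \eqref{F} reads
\[
\tau^*\ge\frac1\kappa\ln\frac{c\kappa}{\theta\ell}
=\frac{\eps}{\lambda_f}(\ell-\ln\ell)+\OO(\eps).
\]
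Since $\ln p\le a\gamma_{21}$, condition \eqref{S} holds if
\[
\tau^*>\frac{a\gamma_{21}+bc/\kappa}{\mu}
=\frac{\theta\gamma_{21}}{\lambda_s}\cdot\frac{\eps\ell}{\lambda_f}+\OO(\eps).
\]
For small $\eps$ the second threshold is below the first, because
$\theta\gamma_{21}/\lambda_s<1$. \hfill$\blacksquare$

\end{document}
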